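\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Noisy Network Coding Secrecy Rate for the Discrete Memoryless Relay-Eavesdropper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the secrecy rate that Xu, Ding, Dai and Leung obtained by noisy network coding for the memoryless relay-eavesdropper channel with finite alphabets. Their rate is a difference of two max-min expressions. The key observation is that, for a suitable relay and an i.i.d.\ source input, these expressions are the limiting end-to-end mutual information rates to the destination and to the eavesdropper. One entropy computation therefore serves both receivers and all relay rates, and a point-to-point wiretap code completes the proof. The only coding estimate needed is a single application of Jensen's inequality. The proof gives strong secrecy at every rate below the bound.
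\end{abstract}

\section{Introduction}
A trusted relay can protect a wireless transmission in two ways: it can tell the destination what it has heard, and it can interfere with an eavesdropper. Doing both makes the secrecy analysis delicate, because the interference then depends on the signal that is to be hidden.

Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed that, without a relay, a difference of two mutual informations is an achievable secrecy rate. Helpers whose signals are independent of the message were studied under the names cooperative jamming \cite{tekin} and noise forwarding \cite{lai}, and the two techniques were unified in \cite{tang}. Xu, Ding, Dai and Leung \cite{xu} combined this approach with noisy network coding (NNC) \cite{nnc}. Their main result, Theorem 1 of \cite{xu}, is the subject of the present paper. Its proof uses two decoders at the destination, the NNC error analysis, and a six-term equivocation bound that is evaluated in two cases.

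Two other treatments of this channel are closely related. Yassaee, Aref and Gohari \cite[Theorem 6]{osrb} derived an NNC inner bound under strong secrecy from the output statistics of random binning, so strong secrecy for NNC is not in itself new. Their method passes to a source coding problem, imposes Slepian--Wolf and independence conditions on auxiliary binning rates, and then removes the shared randomness. Iyer \cite{iyer} studied compress-forward with Wyner--Ziv binning and sliding-window decoding, with a choice of rates in nine regimes and several multiblock equivocation calculations.

In this paper, we prove the theorem of \cite{xu}, for finite alphabets as stated there, without analyzing any multiterminal decoder. We first run the relay against an i.i.d.\ source input that carries no message, and compute the mutual information delivered to each receiver. The two answers are the two terms of the secrecy rate. Once the relay is fixed, what remains is an ordinary wiretap channel. The Gaussian evaluation in \cite{xu} is not treated here.

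The individual tools are known. Regarding the relay operations as an inner code, with an outer code at the source, comes from Avestimehr, Diggavi and Tse \cite{adt}; see \cite{perron} for secrecy in relay networks with noise insertion. Our relay uses the codebook of \cite{nnc,xu} with the likelihood encoder, which we analyze through an idealized distribution as in \cite{cuff,song}. The Jensen estimate and its use for wiretap codes follow Hayashi \cite{hayashi} and Hou and Kramer \cite{hou}. Output entropies of random codes that involve the minimum of a rate and a mutual information appear in \cite{bandemer}, and the pairing of consecutive blocks is borrowed from sliding-window decoding, see, e.g., \cite{kramer}. Our contribution is to identify both terms of the rate in \cite{xu} as information rates of one relay, and to obtain the theorem from this identity.

Section II gives the model. Section III states the theorem, outlines the scheme and compares the proofs. Section IV concludes, and the proofs are in the appendices. Logarithms are to base 2, $(x)^+=\max(0,x)$, and $[1:n]=\{1,\ldots,n\}$. Boldface letters are sequences of length $n$, and $p^n$ is the $n$-fold product of a (conditional) distribution $p$.

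\section{The relay-eavesdropper channel}
The channel is memoryless, with finite alphabets and transition law $p(y_r,y_1,y_2|x_1,x_2)$. The source sends $X_1$, the relay sends $X_2$ and observes $Y_r$, the destination observes $Y_1$, and the eavesdropper observes $Y_2$.

A code of length $m$ has a message $W_1$ uniform on $[1:M_s]$, a stochastic source encoder $f_1(x_1^m|w_1)$, stochastic relay encoders $f_2(x_{2,i}|y_r^{i-1},x_2^{i-1})$ for $i\in[1:m]$, and a decoder $\phi(y_1^m)$. Any strictly causal relay with memory and private randomness has this form: take $f_2$ to be the conditional law of its next symbol. The eavesdropper knows the code. Let $P_e=\Pr\{\phi(Y_1^m)\ne W_1\}$.

As in \cite{xu}, a secrecy rate $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large $m$, some code satisfies
\[
M_s\ge 2^{mR},\qquad P_e\le\epsilon,\qquad \tfrac1m H(W_1|Y_2^m)\ge R-\epsilon .
\]
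It is achievable with \emph{strong secrecy} if the last condition can be replaced by the stronger condition $I(W_1;Y_2^m)\le\epsilon$. The secrecy capacity is the supremum of the achievable rates.

\section{An achievable scheme}
\subsection{Achievable secrecy rate}
Let $\pi$ be the set of distributions
\[
p(x_1)p(x_2)p(y_r,y_1,y_2|x_1,x_2)p(\hat y_r|y_r,x_2),
\]
where $\hat Y_r$ has any finite alphabet. For $t=1,2$, the quantities of \cite{xu} are
\begin{align}
I_1&=I(\hat Y_r;Y_r|X_2),\qquad
I_2^{(t)}=I(X_1,X_2;Y_t)+I(\hat Y_r;X_1,Y_t|X_2),\nonumber\\
R_1^{(t)}(R_2)&=\max\Big\{\min\big[I(X_1;\hat Y_r,Y_t|X_2),\,I_2^{(t)}-R_2\big],\,I(X_1;Y_t)\Big\}.\label{def}
\end{align}

\begin{theorem}[Theorem 1 of \cite{xu}, with strong secrecy]\label{main}
For a memoryless relay-eavesdropper channel with finite alphabets, the secrecy capacity is at least
\[
R_s=\sup_{\pi,\;R_2\ge I_1}\Big[R_1^{(1)}(R_2)-R_1^{(2)}(R_2)\Big]^+ .
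\]
Moreover, every rate $0\le R<R_s$ is achievable with strong secrecy.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The scheme is suggested by another form of \eqref{def}. Put
\[
U=(X_2,\hat Y_r),\qquad a_t=I(U;Y_t),\qquad b_t=I(U;X_1,Y_t)\ge a_t .
\]
Since $X_1$ and $X_2$ are independent, the chain rule gives
\[
I(X_1;\hat Y_r,Y_t|X_2)=I(X_1;Y_t)+b_t-a_t,\qquad I_2^{(t)}=I(X_1;Y_t)+b_t .
\]
Thus \eqref{def} equals $I(X_1;Y_t)+(b_t-\max\{a_t,R_2\})^+$, that is,
\begin{equation}\label{form}
R_1^{(t)}(R_2)=I(X_1;Y_t)-(a_t-R_2)^++(b_t-R_2)^+ .
\end{equation}
We will show that, with an i.i.d.\ source input and a relay codebook of rate $R_2>I_1$, the sequence of symbols $V$ has entropy per symbol close to
\[
H(V)-\big(I(U;V)-R_2\big)^+ ,
\]
both for $V=Y_t$ and for $V=(X_1,Y_t)$. Substituting these entropies into the mutual information between the source input and the output at receiver $t$ gives \eqref{form}.

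\begin{Remark}
The branches of \eqref{def} correspond in \cite{xu} to different decoders and error events. Here they come from the two positive parts in \eqref{form} and are never treated separately. Several steps of \cite{xu} thereby disappear: the NNC decoding analysis, the auxiliary decoder at the eavesdropper with its union bound over index sequences, the second binning of the relay codebook, and the pointwise bound on the law of the relay index. Compared with the method of \cite{osrb}, there are no auxiliary binning rates to constrain or eliminate. No coding theorem is assumed, not even the point-to-point one.
\end{Remark}

\subsection{Special cases}
\subsubsection{A relay that does not listen}
If $\hat Y_r$ is constant, then $I_1=0$ and our relay sends uniformly chosen codewords. As observed in \cite{xu}, the rate becomes the helping-interferer rate of \cite{tang}.

\subsubsection{No eavesdropper}
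If $Y_2$ is constant, then $a_2=0$ and $b_2=I(\hat Y_r;X_1|X_2)\le I_1$, so $R_1^{(2)}(R_2)=0$. Hence every rate below $R_1^{(1)}(R_2)$ can be sent reliably. The choice $R_2=I_1$ recovers the NNC bound for the relay channel \cite{nnc}.

\begin{Remark}
As usual, the theorem concerns the supremum of achievable rates. If $R_s>0$ is attained at a point with $R_1^{(2)}(R_2)>0$, then $R_s$ itself also meets the definition of achievability in Section II. Indeed, the second special case supplies a reliable code of rate above $R_s$. Use it for an arbitrarily small fraction of the time, and use a secret code of rate close enough to $R_s$ for the rest. Without such a condition the endpoint can fail, since $R_s$ may be the capacity of a noisy binary symmetric channel.
\end{Remark}

\section{Conclusion}
For finite alphabets, the two terms in the secrecy rate of \cite{xu} are the limiting information rates of two point-to-point channels created by one relay. Both follow from the same entropy formula. This reduces the theorem to wiretap coding and gives strong secrecy with no additional argument.

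\appendices
\section{Proof of Theorem 1}
We use one fact about random codes, which combines channel coding and soft covering.

\begin{Lemma}\label{code}
Let $(S,T,Z)\sim q$ have finite alphabets, and let $J=I(T;Z|S)$. Let $M=M_n$ be positive integers with $\frac1n\log M\to r$, where $r$ is finite and $r\ne J$. Draw $\bb S\sim q_S^n$ and, given $\bb S$, draw $\bb T(1),\ldots,\bb T(M)$ independently from $q^n_{T|S}(\cdot|\bb S)$. Write $\cA=(\bb S,\bb T(1),\ldots,\bb T(M))$. Let $L$ be uniform on $[1:M]$ and independent of $\cA$. Given $(\cA,L)$, draw $\bb Z\sim q^n_{Z|S,T}(\cdot|\bb S,\bb T(L))$. Then, as $n\to\infty$,
\begin{equation}\label{min}
I(L;\bb Z|\cA)=\min\{\log M,\,nJ\}-o(1).
\end{equation}
If $r>J$, then also
\begin{equation}\label{soft}
\Delta:=\E\,D\Big(\frac1M\sum_{l=1}^M q^n_{Z|S,T}(\cdot|\bb S,\bb T(l))\,\Big\|\,q^n_{Z|S}(\cdot|\bb S)\Big)\to0 .
\end{equation}
\end{Lemma}
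\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Rate zero is trivial, so fix $p\in\pi$, $R_2\ge I_1$ and
\[
0<R<R_1^{(1)}(R_2)-R_1^{(2)}(R_2).
\]
The right side is continuous in $R_2$. After increasing $R_2$ slightly, we may assume that $R_2>I_1$ and $R_2\notin\{a_1,b_1,a_2,b_2\}$. A \emph{frame} consists of $B$ blocks of length $n$. Put $N=nB$ and $M=\lceil2^{nR_2}\rceil$. Until the source code is introduced, limits are taken as $n\to\infty$ with $B$ fixed.

\medskip
{\bf Codebook Generation:} Independently for each $j\in[1:B]$ and $l\in[1:M]$, draw $\bb x_{2j}(l)\sim p^n_{X_2}$. Given this word, draw $\hat{\bb y}_{rj}(l'|l)$, $l'\in[1:M]$, independently from $p^n_{\hat Y_r|X_2}(\cdot|\bb x_{2j}(l))$. Write $\bb u_j(l,l')=(\bb x_{2j}(l),\hat{\bb y}_{rj}(l'|l))$, and let $\cC$ be the whole collection.

\medskip
{\bf Relay Encoding:} Set $L_0=1$. In block $j$ the relay sends $\bb X_{2j}=\bb x_{2j}(L_{j-1})$ and receives $\bb Y_{rj}$. It then chooses $L_j=l$ with probability
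\[
g_j(l|\bb Y_{rj})\;\propto\;p^n_{Y_r|U}\big(\bb Y_{rj}\,\big|\,\bb u_j(L_{j-1},l)\big),
\]
or uniformly if all these weights vanish. Put $\bb U_j=\bb u_j(L_{j-1},L_j)$.

\medskip
{\bf Information Rate Computation:} Let $P$ be the joint law of the codebook, the indices and the channel variables in one frame when $X_1^N\sim p_{X_1}^N$ is independent of $\cC$. We claim that
\begin{equation}\label{rate}
\Big|\frac1N I_P(X_1^N;Y_t^N|\cC)-R_1^{(t)}(R_2)\Big|\le\frac{R_2}{B}+o(1),\qquad t=1,2.
\end{equation}

Define a second law $Q$ for the same variables. The codebook is drawn as before. The indices $L_1,\ldots,L_B$ are uniform, mutually independent, and independent of $\cC$. Given $(\cC,L^B)$, the tuples $(\bb X_{1j},\bb Y_{rj},\bb Y_{1j},\bb Y_{2j})$ are drawn independently from $p^n(\cdot|\bb U_j)$. Below, $V$ stands for either $Y_t$ or $(X_1,Y_t)$, its alphabet is $\mathcal V$, and $V^N=(\bb V_1,\ldots,\bb V_B)$.

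\medskip
\emph{1) The two laws are close.} Condition on $\cC$ and on all variables of the blocks before $j$, including $L_{j-1}$. Let
\[
\bar p_j(\bb y_r)=\frac1M\sum_{l=1}^M p^n\big(\bb y_r|\bb u_j(L_{j-1},l)\big).
\]
The conditional law of $(\bb Y_{rj},L_j,\bb X_{1j},\bb Y_{1j},\bb Y_{2j})$ is
\begin{align*}
p^n(\bb y_r|\bb X_{2j})\;g_j(l|\bb y_r)\;p^n(\bb x_1,\bb y_1,\bb y_2|\bb X_{2j},\bb y_r)&\qquad\text{under }P,\\
\bar p_j(\bb y_r)\;g_j(l|\bb y_r)\;p^n(\bb x_1,\bb y_1,\bb y_2|\bb X_{2j},\bb y_r)&\qquad\text{under }Q.
\end{align*}
The second line uses Bayes' rule and the Markov chain $\hat Y_r-(X_2,Y_r)-(X_1,Y_1,Y_2)$. Only the first factors differ, so the chain rule for divergence gives
\[
D(Q\|P)=\sum_{j=1}^B\E_Q\,D\big(\bar p_j\,\big\|\,p^n_{Y_r|X_2}(\cdot|\bb X_{2j})\big).
\]
Under $Q$, $L_{j-1}$ is independent of $\cC$. Each summand is therefore the quantity $\Delta$ in \eqref{soft} for $(S,T,Z)=(X_2,\hat Y_r,Y_r)$, and it tends to zero because $R_2>I_1$.

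By Pinsker's inequality, the total variation distance $\delta$ between $P$ and $Q$ tends to zero. As $\cC$ has the same law under both, they can be coupled with a common $\cC$ so that the two versions of $V^N$ differ with probability at most $\delta$. Fano's inequality then yields
\begin{equation}\label{close}
\big|H_P(V^N|\cC)-H_Q(V^N|\cC)\big|\le1+\delta N\log|\mathcal V|=o(N).
\end{equation}

\medskip
\emph{2) The entropy under $Q$.} Averaged over the codebook, $(U^N,V^N)$ is i.i.d.\ with law $p_{U,V}$ under $Q$. Given $(\cC,L^B)$, the law of $V^N$ is $p^N_{V|U}(\cdot|U^N)$. Hence
\begin{equation}\label{split}
H_Q(V^N|\cC)=NH(V|U)+I_Q(L^B;V^N|\cC).
\end{equation}
The left side is at most $NH(V)$, and $L^B$ takes $M^B$ values. Therefore
\begin{equation}\label{upper}
I_Q(L^B;V^N|\cC)\le B\min\{\log M,\,nI(U;V)\}.
\end{equation}

For a lower bound, note that for $j<B$ the index $L_j$ selects one of the $M$ pairs
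\[
\bb T_j(l)=\big(\hat{\bb y}_{rj}(l|L_{j-1}),\,\bb x_{2,j+1}(l)\big).
\]
Given $\bb X_{2j}$, these pairs are independent with law $p^n_{\hat Y_r|X_2}(\cdot|\bb X_{2j})\times p^n_{X_2}$. Let
\[
\cA_j=(\bb X_{2j},\bb T_j(1),\ldots,\bb T_j(M)).
\]
This collection does not include the words $\hat{\bb y}_{r,j+1}(\cdot|\cdot)$. Averaging over them shows that, given $(\cA_j,L_j)$, the blocks $\bb V_j$ and $\bb V_{j+1}$ are independent with laws $p^n_{V|U}(\cdot|\bb U_j)$ and $p^n_{V|X_2}(\cdot|\bb x_{2,j+1}(L_j))$. This is the setting of Lemma \ref{code} with
\[
S=X_2,\qquad T=(\hat Y_r,X_2'),\qquad Z=(V,V'),
\]
where $(X_2',V')\sim p_{X_2,V}$ is independent of $(U,V)$. Here
\[
J=I(\hat Y_r;V|X_2)+I(X_2;V)=I(U;V)\ne R_2 .
\]
Since $\cA_j$ is a function of $(L^{j-1},\cC)$, and $L_j$ is uniform and independent of $(L^{j-1},\cC)$, we obtain
\begin{align}
I_Q(L^B;V^N|\cC)&=\sum_{j=1}^B\big[\log M-H_Q(L_j|V^N,L^{j-1},\cC)\big]\nonumber\\
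&\ge\sum_{j=1}^{B-1}I_Q(L_j;\bb V_j,\bb V_{j+1}|\cA_j)\nonumber\\
&=(B-1)\min\{\log M,\,nI(U;V)\}-o(1).\label{lower}
\end{align}

\medskip
\emph{3) Proof of the claim.} We have $H(V|U)+\min\{R_2,I(U;V)\}=H(V)-(I(U;V)-R_2)^+$. So \eqref{close}--\eqref{lower} give
\[
\frac1N H_P(V^N|\cC)=H(V)-\big(I(U;V)-R_2\big)^+-\theta_{V,n}+o(1),\qquad 0\le\theta_{V,n}\le\frac{R_2}{B}.
\]
Insert this, for $V=Y_t$ and $V=(X_1,Y_t)$, into
\[
I_P(X_1^N;Y_t^N|\cC)=NH(X_1)+H_P(Y_t^N|\cC)-H_P(X_1^N,Y_t^N|\cC).
\]
Comparison with \eqref{form} proves \eqref{rate}.

\medskip
{\bf Source Encoding:} By \eqref{rate}, we can fix $B$, then $n$, and then a realization $c$ of $\cC$, such that
\[
J_1-J_2>NR,\qquad\text{where } J_t=I_P(X_1^N;Y_t^N|\cC=c).
\]
The relay uses $c$ in each of $k$ frames, restarting each time from $L_0=1$ with fresh private randomness. The frames are then $k$ uses of a discrete memoryless channel from $X_1^N$ to $(Y_1^N,Y_2^N)$. Under the input law $p_{X_1}^N$, its two mutual informations are $J_1$ and $J_2$. From now on $k\to\infty$.

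Choose $\rho$ with $J_2<\rho<J_1-NR$, and put $M_s=\lceil2^{(k+1)NR}\rceil$ and $M_o=\lceil2^{k\rho}\rceil$. Draw a codebook $\cC_1$ of independent words
\[
x_1^{kN}(w,w')\sim p_{X_1}^{kN},\qquad (w,w')\in[1:M_s]\times[1:M_o].
\]
The source sends $x_1^{kN}(W_1,W_1')$, where $W_1'$ is an independent uniform dummy index. We apply Lemma \ref{code} with length $k$, constant $S$, $T=X_1^N$ and $Z=Y_t^N$.

\medskip
{\bf Decoding and Equivocation Computation:} The whole codebook has limiting rate $NR+\rho<J_1$ per frame, so \eqref{min} gives
\[
H(W_1,W_1'|Y_1^{kN},\cC_1)\to0 .
\]
Both the whole codebook and the subcodebook of each message have limiting rate above $J_2$. Given $W_1$, the other subcodebooks are independent of the transmission. Two more uses of \eqref{min} thus give
\begin{align*}
I(W_1;Y_2^{kN}|\cC_1)&=I(W_1,W_1';Y_2^{kN}|\cC_1)-I(W_1';Y_2^{kN}|W_1,\cC_1)\\
&=(kJ_2-o(1))-(kJ_2-o(1))\to0 .
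\end{align*}
Hence there are realizations of $\cC_1$ for which
\[
H(W_1|Y_1^{kN})+I(W_1;Y_2^{kN})\to0 .
\]
The destination outputs the most probable message. Every distribution $\mu$ satisfies $1-\max\mu\le-\log\max\mu\le H(\mu)$, so $P_e\le H(W_1|Y_1^{kN})\to0$.

Finally, for a length $m$ with $kN\le m<(k+1)N$, both transmitters send fixed symbols in the last $m-kN$ positions. This changes neither the error probability nor the leakage, and $M_s\ge2^{mR}$. Thus $R$ is achievable with strong secrecy. \hfill$\blacksquare$

\section{Proof of Lemma 1}
Define
\[
\lambda_l=\frac{q^n(\bb Z|\bb S,\bb T(l))}{q^n(\bb Z|\bb S)},\qquad
\bar\lambda=\frac1M\sum_{l=1}^M\lambda_l .
\]
The triple $(\bb S,\bb T(L),\bb Z)$ has law $q^n$. So $\log\lambda_L$ is a sum of $n$ bounded i.i.d.\ terms of mean $J$. By the definitions, $\Delta=\E\log\bar\lambda$ and
\begin{equation}\label{exact}
I(L;\bb Z|\cA)=-\E\log(\bar\lambda/\lambda_L)=nJ-\Delta .
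\end{equation}
Since $\Delta\ge0$ and $H(L)=\log M$, this is at most $\min\{\log M,nJ\}$.

Given $(L,\bb S,\bb T(L),\bb Z)$, each word $\bb T(l)$ with $l\ne L$ still has law $q^n_{T|S}(\cdot|\bb S)$, so $\lambda_l$ has conditional mean $1$. Jensen's inequality gives
\begin{align}
I(L;\bb Z|\cA)&\ge-\E\log\Big(\frac1M+\frac1{\lambda_L}\Big)\nonumber\\
&=nJ-\E\log\Big(1+\frac{\lambda_L}{M}\Big)
=\log M-\E\log\Big(1+\frac{M}{\lambda_L}\Big).\label{jensen}
\end{align}
Let $G=\log(\lambda_L/M)$ if $r>J$ and $G=\log(M/\lambda_L)$ if $r<J$, and put $\gamma=|r-J|/2$. Then $\E G=-2\gamma n+o(n)$, and $|G|\le Kn$ almost surely for a constant $K$. By Hoeffding's inequality, $\Pr\{G>-\gamma n\}$ decays exponentially in $n$. Consequently
\[
\E\log(1+2^G)\le\log(1+2^{-\gamma n})+(1+Kn)\Pr\{G>-\gamma n\}\to0 .
\]
With \eqref{jensen}, this proves \eqref{min}. For $r>J$, \eqref{soft} follows from \eqref{min} and \eqref{exact}. \hfill$\blacksquare$

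\end{document}
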